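# An elementary proof of asymptotic linearity for augmented inverse weighting with a monotone single-index propensity score

Claude

*Autonomous unpublished manuscript*

Qin, Yu, Li, Liu and Chen (2019) proved that the augmented inverse weighting estimator of a mean is asymptotically linear, with the efficient influence function, when the propensity score is fitted by maximum likelihood in a monotone single-index model. We give a short, self-contained proof. As in their theorem, the response is bounded and missing at random, both models are correct, and the true propensity score is bounded away from zero. The regression is fitted by least squares, with weights bounded above and below on the complete cases, over a uniformly bounded class with bracketing entropy $O(\epsilon^{-\alpha})$, $\alpha<2$. The propensity score is handled by one rounding step and a union bound. The regression is handled by a monotone chain of lower brackets, which needs no adaptive truncation. The original compactness and continuity conditions on the index are not used. If the link is fitted over all nondecreasing functions, no lower bound on the fitted scores is needed either.

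**Keywords:** Bracketing; Causal inference; Inverse weighting; Missing data; Randomized rounding; Single-index model.

## 1. Introduction

Estimating a mean from incompletely observed responses is a basic task in causal inference and in the analysis of missing data. Let $(Y_i,\Delta_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,\Delta,X)$. The covariate $X$ and the indicator $\Delta\in\{0,1\}$ are always recorded, and the response $Y$ is recorded when $\Delta=1$. Throughout, $Y$ is missing at random, that is, independent of $\Delta$ given $X$. The target is $\mu_0=E(Y)$.

Write $\pi_0(x)=P(\Delta=1\mid X=x)$ for the propensity score ([1]) and $\psi_0(x)=E(Y\mid X=x)$ for the regression function. Given estimates of both, the *augmented inverse weighting estimator* (AIWE; [2]) is

$$\widehat\mu=\frac1n\sum_{i=1}^n\left[\widehat\psi(X_i)+\frac{\Delta_i}{\widehat\pi(X_i)}\{Y_i-\widehat\psi(X_i)\}\right],\tag{1}$$

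with $0/0=0$. Qin et al. [3] fitted the propensity score in the model

$$\pi(x)=\theta(h^T(x)\beta),\tag{2}$$

where $h$ is a known map into $\mathbb R^p$, $p$ is fixed, and the link $\theta:\mathbb R\to[0,1]$ is unknown and nondecreasing. The conclusion of their main result ([3], Theorem 3) is

$$\sqrt n(\widehat\mu-\mu_0)=\frac1{\sqrt n}\sum_{i=1}^n\phi(Y_i,\Delta_i,X_i)+o_p(1),\tag{3}$$

where

$$\phi(y,\delta,x)=\psi_0(x)-\mu_0+\frac{\delta}{\pi_0(x)}\{y-\psi_0(x)\}$$

is the classical efficient influence function ([2], [4]).

The proof in [3] rests on three results whose proofs lie elsewhere. Two follow Chen et al. [5]: a bracketing entropy bound for model (2), and a cube-root rate for its maximum likelihood estimator. The third is a modulus of continuity for the empirical process ([6], Lemma 5.13). The standard proofs of such bracketing inequalities combine chaining with adaptive truncation ([7], [8]).

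Other routes also depend on empirical process theory. One could follow van der Laan [9] and derive rates faster than $n^{-1/4}$ from the Donsker property, but this moves the work into the bracketing central limit theorem and the Donsker preservation theorems ([10]). Liu and Qin [11] and van der Laan et al. [12] obtained related expansions, for an unaugmented estimator and a cross-fitted estimator respectively, under different assumptions.

We prove (3) without any of these results. There are three observations.

1. Rounding the fitted logits to a grid of mesh about $n^{-1/3}$ costs only $O(n^{1/3})$ in log-likelihood. The rounded fits can be counted, so Markov's inequality gives a rate for $\widehat\pi$.
2. The fit $\widehat\pi$ does not use the responses. The two remainder terms that contain it therefore need only the Chebyshev and Cauchy–Schwarz inequalities, applied at the sample points.
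3. An increasing chain of lower brackets has nonnegative increments, and sums of independent nonnegative variables have sub-Gaussian lower tails. This gives the inequality needed for $\widehat\psi$ without adaptive truncation.

The closest antecedent of the first step is Kotłowski, Koolen and Malek [13]. They round isotonic fits at a second-order cost, using the block-average property, to avoid chaining in online isotonic regression. We use the standard device of a random shift instead, which applies to every monotone fit. The union bound for square roots of likelihood ratios is classical (e.g., [14]), as is the count of half-spaces ([15]). The conditioning in the second step is familiar from work on balancing weights (e.g., [16]). The lower-tail bound in the third step is also known (e.g., [17]), although we have not seen it used to remove truncation from the bracketing argument.

Section 2 describes the two fits and states the rate for $\widehat\pi$. Section 3 states the results for the AIWE, and Section 4 discusses their scope. The Appendix contains the conditions and all proofs.

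## 2. Estimators of $\pi(\cdot)$ and $\psi(\cdot)$

### 2.1. The Estimator of $\pi$

With $0\log0=0$, let

$$\ell(\pi)=\sum_{i=1}^n\big[\Delta_i\log\pi(X_i)+(1-\Delta_i)\log\{1-\pi(X_i)\}\big].$$

The estimator in [3] is $\widehat\pi(x)=\widehat\theta(h^T(x)\widehat\beta)$, where

$$(\widehat\theta,\widehat\beta)\in\operatorname*{argmax}_{\theta\in\Theta,\ \beta\in\Lambda}\ \ell\big(\theta(h^T(\cdot)\beta)\big).\tag{4}$$

Here $\Theta$ is a class of nondecreasing links, $\Lambda\subset\mathbb R^p$, and $\Theta\times\Lambda$ contains the true parameter. More generally, we allow any fit computed from $\mathcal D=(\Delta_i,X_i)_{i\le n}$ such that

$$\widehat\pi\text{ has the form (2)}\qquad\text{and}\qquad\ell(\widehat\pi)\ge\ell(\pi_0).\tag{5}$$

Since $\widehat\beta$ may be any vector in (5), nonincreasing links are covered by a change of sign. Let $\|\cdot\|_n$ denote the root mean square over the sample.

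**Theorem 1** *If $\widehat\pi$ satisfies (5), then $\|\widehat\pi-\pi_0\|_n=O_p(n^{-1/3}\log n)$.*

### 2.2. The Estimator of $\psi$

For a class $\Psi$ and a given weight function $w\ge0$, the regression estimator is

$$\widehat\psi\in\operatorname*{argmin}_{\psi\in\Psi}\ \sum_{i=1}^nw(\Delta_i,X_i)\{Y_i-\psi(X_i)\}^2.\tag{6}$$

Incomplete cases receive weight zero. As in [3], we take the estimators to exist and to be measurable.

## 3. Asymptotic Linearity of the Augmented Inverse Weighting Estimator

The conditions are listed in the Appendix under the labels they have in [3].

**Theorem 2** *Assume Conditions 3 and B–E. Let $\widehat\pi$ be given by (4), or more generally satisfy (5), and let $\widehat\psi$ be given by (6). Then (3) holds.*

**Remark 1** *This is Theorem 3 of [3] without its Conditions 1 and 2. Those require $\Lambda$ to be compact, and the half-space indicators $I(h^T(x)\beta\le u)$ to be Lipschitz in $\beta$ in the $L_1$ norm. By (3), $\sqrt n(\widehat\mu-\mu_0)$ is asymptotically normal with variance $E\phi^2$, the semiparametric efficiency bound.*

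Condition E keeps the fitted scores away from zero, and an unrestricted monotone fit need not satisfy it. For example, if a single subject has the smallest fitted index and has $\Delta_i=0$, its fitted score is zero. For the unrestricted fit, the condition can be dropped.

**Theorem 3** *Assume Conditions 3 and B–D. Let $\widehat\pi$ satisfy (5), and suppose that, at the index $\widehat\beta$, the link $\widehat\theta$ maximizes the likelihood over all nondecreasing $\theta:\mathbb R\to[0,1]$. Let $\widehat\psi$ be given by (6). Then (3) holds.*

**Remark 2** *The faster algorithm in [3] takes $\widehat\beta$ from a parametric maximum likelihood fit and then refits the link by pooling adjacent violators ([18]). If the parametric model is correct, with nondecreasing link $\theta_0$, then*

$$\ell(\widehat\pi)\ge\ell\big(\theta_0(h^T(\cdot)\widehat\beta)\big)\ge\ell(\pi_0).$$

*Theorem 3 therefore covers that algorithm in this case.*

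## 4. Concluding remarks

The expansion (3) depends on $\widehat\pi$ only through its values at the sample points. Monotonicity serves only to make its level sets there few enough to count. This is why no regularity of the covariate distribution is required.

Theorem 1 has a logarithmic factor and uses the empirical norm. It does not reprove the auxiliary $n^{-1/3}$ population rate in Theorem 1 of [3], which (3) does not need. We also retain Condition D, so our results do not cover least squares weights that vanish or diverge on complete cases.

## Appendix: Proofs of Theorems

### Technical Conditions

**Condition 3:** $\pi_0(x)=\theta_0(h^T(x)\beta_0)$ with $(\theta_0,\beta_0)\in\Theta\times\Lambda$, and $\inf_x\pi_0(x)>0$.

**Condition B:** $\Psi$ is uniformly bounded, and $H_B(\epsilon,\Psi)\le A\epsilon^{-\alpha}$ for all $\epsilon>0$, with $A<\infty$ and $0<\alpha<2$. The bracketing entropy $H_B$ is defined below.

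**Condition C:** $Y$ is bounded.

**Condition D:** $\psi_0\in\Psi$, $\inf_xw(1,x)>0$, and $w$ is bounded.

**Condition E:** The candidate scores $\theta(h^T(x)\beta)$, and in particular $\widehat\pi$, are bounded below by a positive constant.

Under these conditions we fix constants $c>0$ and $M<\infty$ with

$$\pi_0\ge c,\qquad|Y|\le M,\qquad|\psi|\le M\ \ (\psi\in\Psi),\qquad c\delta\le w(\delta,x)\le M.$$

When Condition E is assumed, we also take $c$ small enough that $\widehat\pi\ge c$.

### Preliminaries

Let $\mathbb P$ be the law of $(Y,\Delta,X)$ and $\mathbb P_n$ the empirical measure. Put $\|f\|^2=\mathbb Pf^2$ and $\|f\|_n^2=\mathbb P_nf^2$. The symbol $\lesssim$ hides constants that do not depend on $n$.

An $\epsilon$-bracket is a set $\{f:l\le f\le u\}$ with $\|u-l\|\le\epsilon$. The entropy $H_B(\epsilon,\mathcal G)$ is the logarithm of the least number of $\epsilon$-brackets that cover $\mathcal G$.

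Let $\mathcal H$ be the family of sets $\{i:h^T(X_i)\beta>u\}$, where $(\beta,u)\in\mathbb R^{p+1}$. It contains every upper and lower level set, in the sample, of a function of the form (2). We have

$$|\mathcal H|\le(n+1)^{p+1}.\tag{7}$$

Indeed, after a slight increase of $u$, each such set corresponds to a region cut out of $\mathbb R^{p+1}$ by the $n$ hyperplanes $\{(\beta,u):h^T(X_i)\beta=u\}$. Let $R(n,d)$ be the largest number of regions formed by $n$ hyperplanes in $\mathbb R^d$. Adding the last hyperplane shows that $R(n,d)\le R(n-1,d)+R(n-1,d-1)$. Since $R(0,d)=R(n,0)=1$, induction gives $R(n,d)\le(n+1)^d$.

### Proof of Theorem 1

Condition on the covariates, identify functions with their values at $X_1,\ldots,X_n$, and write $\pi_i=\pi_0(X_i)$. For $n\ge2$, put $K=\lceil n^{1/3}\rceil$ and $L=\lceil\log n\rceil$.

Let $\mathcal Q$ be the set of vectors of the form (2) whose logits lie in $K^{-1}\mathbb Z\cap[-L,L]$. Each is determined by $2KL$ upper level sets, so (7) gives $\log|\mathcal Q|\lesssim K\log^2n$.

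*A union bound.* For fixed $q\in\mathcal Q$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
E\,e^{\{\ell(q)-\ell(\pi_0)\}/2}
&=\prod_i\Big(\sqrt{q_i}\sqrt{\pi_i}+\sqrt{1-\pi_i}\sqrt{1-q_i}\Big)\\
&\le\prod_i\sqrt{1-(q_i-\pi_i)^2}\ \le\ e^{-n\|q-\pi_0\|_n^2/2}.
\end{aligned}
$$

By Markov's inequality, with probability at least $1-1/n$,

$$n\|q-\pi_0\|_n^2\le\ell(\pi_0)-\ell(q)+2\log(n|\mathcal Q|)\qquad\text{for all }q\in\mathcal Q.\tag{8}$$

*Rounding.* Let $z_i$ be the logit of $\widehat\pi(X_i)$, clipped to $[-L,L]$. Clipping moves each probability by at most $e^{-L}\le1/n$. It lowers each term of $\ell$ by at most $\log(1+e^{-L})\le1/n$.

Now replace $z_i$ by $\lfloor Kz_i+U\rfloor/K$, using a single $U$ uniform on $[0,1)$ for all $i$. Both operations preserve order, so the resulting probability vector $q$ belongs to $\mathcal Q$.

The rounding errors have mean zero over $U$ and size at most $1/K$. As a function of the logit, the $i$th term of $\ell$ is $\Delta_iz-\log(1+e^z)$, whose second derivative is at least $-1/4$. By Taylor's formula, rounding lowers $\ell$ by at most $n/(8K^2)$ on average. Hence some value of $U$ gives

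$$\ell(q)\ge\ell(\widehat\pi)-1-\frac n{8K^2},\qquad\|q-\widehat\pi\|_n\le\frac1n+\frac1K.$$

Insert this $q$ in (8) and use $\ell(\widehat\pi)\ge\ell(\pi_0)$. With probability at least $1-1/n$,

$$\|\widehat\pi-\pi_0\|_n^2\lesssim\frac1{K^2}+\frac{K\log^2n}{n}\lesssim n^{-2/3}\log^2n.\qquad\square$$

### Proof of Theorem 2

We first prove the modulus of continuity for which [3] cites [6].

**Lemma 1** *Let $\mathcal G$ be a uniformly bounded class of measurable functions with $H_B(\epsilon,\mathcal G)\le A\epsilon^{-\alpha}$ for all $\epsilon>0$, where $0<\alpha<2$. There is a constant $C$ such that, for every $n\ge1$ and $t>0$, outside an event of probability at most $Ce^{-t}$,*

$$\sqrt n\,|(\mathbb P_n-\mathbb P)g|\le Ct\,\max\{\|g\|,n^{-1/(2+\alpha)}\}^{1-\alpha/2}\qquad\text{for all }g\in\mathcal G.$$

*Proof.* Rescale so that $|g|\le1$, and put $\nu_n=\sqrt n(\mathbb P-\mathbb P_n)$. Since $-\mathcal G$ satisfies the same hypotheses, it suffices to bound $\nu_ng$ from above.

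For $x\ge-1$ we have $e^{-x}\le1-x+x^2$. Hence, whenever $\lambda>0$ and $\lambda f\ge-\sqrt n$,

$$E\,e^{\lambda\nu_nf}=e^{\lambda\sqrt n\,\mathbb Pf}\big(\mathbb Pe^{-\lambda f/\sqrt n}\big)^n\le e^{\lambda^2\|f\|^2}.\tag{9}$$

In particular, (9) holds for *every* $\lambda>0$ when $f\ge0$.

For $k\ge0$, put $\epsilon_k=2^{-k}$ and $\lambda_k=\epsilon_k^{-1-\alpha/2}$. At each level $k$, fix a minimal cover by $\epsilon_k$-brackets and assign to each $g$ a bracket containing it. Let $g_k$ be the pointwise maximum of $-1$ and the lower ends of its brackets at levels $0,\ldots,k$. Then

$$-1\le g_0\le g_1\le\cdots\le g,\qquad\|g-g_k\|\le\epsilon_k.$$

Let $m=m(g)$ be the largest index with $\epsilon_m\ge\max\{\|g\|,n^{-1/(2+\alpha)}\}$. Set $f_m=g_m$, and $f_k=g_k-g_{k-1}$ for $k>m$. For every $k\ge m$,

$$\|f_k\|\le2\epsilon_k\qquad\text{and}\qquad\lambda_kf_k\ge-\sqrt n.$$

For $k>m$ this follows from $0\le f_k\le g-g_{k-1}$. For $k=m$ it follows from $\|g\|\le\epsilon_m$, $g_m\ge-1$ and $\lambda_m\le\sqrt n$. Thus (9) and Markov's inequality give

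$$P\big(\nu_nf_k>t\epsilon_k^{1-\alpha/2}\big)\le\exp\{(4-t)2^{k\alpha}\}.$$

The function $f_k$ is determined by the brackets at levels $0,\ldots,k$ and by whether $k=m$. As $g$ varies, there are therefore at most $2\exp(A'2^{k\alpha})$ such functions, where $A'=A/(1-2^{-\alpha})$. For $t\ge A'+5$, all the bounds $\nu_nf_k\le t\epsilon_k^{1-\alpha/2}$ hold simultaneously outside an event of probability at most

$$2\sum_{k\ge0}\exp\{(A'+4-t)2^{k\alpha}\}\le Ce^{-t}.$$

When they hold, $g\ge g_J$ implies, for every $g$ and every $J\ge m$,

$$\nu_ng\le\nu_ng_J+\sqrt n\,\mathbb P(g-g_J)\le t\sum_{k=m}^J\epsilon_k^{1-\alpha/2}+\sqrt n\,\epsilon_J.$$

Let $J\to\infty$, sum the geometric series, and use $\epsilon_m<2\max\{\|g\|,n^{-1/(2+\alpha)}\}$. For $t<A'+5$ the claim is trivial once $C\ge e^{A'+5}$. $\square$

We turn to the theorem. Put

$$a=\frac{\delta}{\widehat\pi(x)}-\frac{\delta}{\pi_0(x)},\qquad r=y-\psi_0(x),\qquad\widehat g=\widehat\psi-\psi_0.$$

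The summand in (1) equals $\psi_0+\widehat g+(\delta/\pi_0+a)(r-\widehat g)$. Therefore

$$\widehat\mu-\mu_0-\mathbb P_n\phi=\mathbb P_n(ar)-\mathbb P_n(a\widehat g)-\mathbb P_n\{(\delta/\pi_0-1)\widehat g\}.\tag{10}$$

By Condition E and Theorem 1, $\|a\|_n\le c^{-2}\|\widehat\pi-\pi_0\|_n$ satisfies

$$\|a\|_n=o_p(n^{-1/4}).\tag{11}$$

This is our only use of Condition E.

Let $g$ range over $\Psi-\psi_0$. Lemma 1 applies to the class $\{\xi g\}$, for any fixed bounded function $\xi$, and to the class $\{\delta|g|\}$. Indeed, $l\le g\le u$ places these functions in the brackets with ends $\xi l\pm|\xi|(u-l)$ and $\delta|l|\pm(u-l)$, respectively. We show that each term on the right of (10) is $o_p(n^{-1/2})$.

*First term.* Given $\mathcal D$, the sample values $a_i$ are fixed, and the residuals $r_i$ are independent, centered and bounded by $2M$. For every $\eta>0$, the conditional Chebyshev inequality and (11) give

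$$P\big(\sqrt n\,|\mathbb P_n(ar)|>\eta\big)\le E\min\{1,\,4M^2\|a\|_n^2/\eta^2\}\to0.$$

*Second term.* Compare $\widehat\psi$ with $\psi_0$ in (6). Since $\mathbb P(wrg)=0$ for every $g$, Lemma 1 gives

$$c\|\delta\widehat g\|_n^2\le\mathbb P_n(w\widehat g^2)\le2\,\mathbb P_n(wr\widehat g)=O_p(n^{-1/2}).\tag{12}$$

As $a=\delta a$, it follows from (11) and (12) that

$$|\mathbb P_n(a\widehat g)|\le\|a\|_n\|\delta\widehat g\|_n=o_p(n^{-1/2}).$$

*Third term.* By Lemma 1 for $\{\delta|g|\}$ and by (12),

$$c\,\mathbb P|\widehat g|\le\mathbb P(\delta|\widehat g|)\le\|\delta\widehat g\|_n+O_p(n^{-1/2})=o_p(1).$$

Both $\widehat g$ and $\xi=\delta/\pi_0-1$ are bounded, so $\|\xi\widehat g\|=o_p(1)$. Since $\mathbb P(\xi g)=0$ for every $g$, Lemma 1 gives $\sqrt n\,\mathbb P_n(\xi\widehat g)=o_p(1)$. $\square$

### Proof of Theorem 3

Only (11) needs a new argument. We use the classical fact that each fitted value is the average of the $\Delta_i$ over the block of subjects sharing that value. To see this, note that a small change of the common value within $[0,1]$ preserves monotonicity. The value is thus a local maximizer of the block's concave binomial log-likelihood, and so equals the block average.

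Let $S=\{i:\widehat\pi(X_i)<c/2\}$. This set belongs to $\mathcal H$ and is a union of blocks, so $\sum_{i\in S}\Delta_i\le c|S|/2$. Given the covariates, a fixed set $T\in\mathcal H$ satisfies

$$P\Big(\sum_{i\in T}\Delta_i\le c|T|/2\Big)\le e^{c|T|/2}\{1-c(1-e^{-1})\}^{|T|}\le e^{-c|T|/10},$$

by Markov's inequality for $\exp(-\sum_{i\in T}\Delta_i)$. By (7), $P(|S|\ge s)\le(n+1)^{p+1}e^{-cs/10}$. Hence $|S|=O_p(\log n)$.

If $i\in S$ and $\Delta_i=1$, the block average $\widehat\pi(X_i)$ is at least $1/|S|$. Thus $0\le a_i\le|S|$ on $S$. Outside $S$ we have $|a_i|\le2c^{-2}|\widehat\pi(X_i)-\pi_0(X_i)|$. Theorem 1 now gives

$$\|a\|_n^2\le4c^{-4}\|\widehat\pi-\pi_0\|_n^2+|S|^3/n=o_p(n^{-1/2}).\qquad\square$$

### Two Variants of the Estimators

The proofs above are complete for the estimators of Section 2. Theorems 2 and 3 also hold under two broader readings of their definitions.

*Estimated weights.* Suppose the weights $w_i$ in (6) are functions of $\mathcal D$ with $c\Delta_i\le w_i\le M$. Only the last step of (12) changes. For $v\in\mathbb R^n$, put

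$$F(v)=E\Big\{\sup_g\Big|\sum_iv_ir_ig(X_i)\Big|\ \Big|\ \mathcal D\Big\}.$$

This function is convex in each $v_i$, and by Jensen's inequality it is smallest at $v_i=0$. Hence $F(w_1,\ldots,w_n)\le F(M,\ldots,M)$. Integrating the tail bound in Lemma 1 shows that the right side has expectation $O(\sqrt n)$. So (12) still holds.

*Ties broken using the responses.* Suppose the choice among fits satisfying (5) depends on the $Y_i$. Only the treatment of the first term of (10) changes. For $T,T'\in\mathcal H$, put $b_i=\Delta_i\{I(i\in T)-I(i\in T')\}$. For $b\ne0$ and $u>0$, Hoeffding's inequality ([19]) states that

$$P\Big(\Big|\sum_ib_ir_i\Big|>u\ \Big|\ \mathcal D\Big)\le2\exp\Big\{-\frac{u^2}{8M^2\sum_i|b_i|}\Big\}.$$

By (7), with probability tending to one, $|\sum_ib_ir_i|\lesssim(\log n\sum_i|b_i|)^{1/2}$ for all pairs $T,T'$.

Apply this to $T=\{i:\widehat\pi(X_i)<1/t\}$ and $T'=\{i:\pi_0(X_i)<1/t\}$, and call the resulting coefficients $b_i(t)$. Let $B$ be the largest of the numbers $\Delta_i/\widehat\pi(X_i)$ and $\Delta_i/\pi_0(X_i)$. Under either theorem $B=O_p(\log n)$, and

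$$a_i=\int_0^Bb_i(t)\,dt,\qquad|a_i|=\int_0^B|b_i(t)|\,dt.$$

Integration over $t$, the Cauchy–Schwarz inequality and (11) give

$$\sqrt n\,|\mathbb P_n(ar)|\lesssim(B\log n\,\mathbb P_n|a|)^{1/2}=o_p(1).$$
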